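\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\bm{A}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\I}{\bm{I}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\xs}{\bm{x}^{\star}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\p}{\bm{p}}
\newcommand{\e}{\bm{e}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\one}[1]{\|#1\|_1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\algo}{\texttt{SAMIT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Support Anchoring Optimally Accelerates Momentum Iterative Thresholding Before Lock-in}
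\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum accelerates iterative hard thresholding once the support of the signal has been found. We determine, up to constant factors, what finding the support costs. We propose \algo\ (Support Anchored Momentum Iterative Thresholding) and analyze it under the robust null space property of order $K$, for an arbitrary restricted condition number $\kappa$. Evaluating gradients only at $2K$-sparse points, it recovers every $K$-sparse signal to relative error $\epsilon$ in
\[
\OO\big(\kappa+\sqrt{\kappa}\,\ln(1/\epsilon)\big)
\]
iterations, and it is stable under noise. The whole support search thus costs an \emph{additive} $\OO(\kappa)$ iterations, independently of the dimension, the accuracy and the dynamic range of the signal. With $s$-sparse iterates the first term becomes $\kappa K/s$, so sparsity $\sqrt{\kappa}K$ suffices for full acceleration. We prove that both terms are necessary for every method, randomized or not, that examines $s$ columns of the Gram matrix per iteration. This class contains the standard momentum and pursuit variants of hard thresholding. The upper bound extends to low-rank matrices, with one rank-$K$ singular value decomposition per iteration.
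\end{abstract}

\begin{IEEEkeywords}
Iterative thresholding; momentum; support identification; null space property; Hardy's inequality; oracle complexity.
\end{IEEEkeywords}

\section{Introduction}

Let $\xs\in\R^N$ have at most $K$ nonzero entries, and suppose that we observe $\y=\A\xs+\e\in\R^M$. Thresholding algorithms estimate $\xs$ through the problem
\begin{equation}
\min_{\x}\ f(\x):=\tfrac12\norm{\y-\A\x}^2\quad\text{s.t.}\quad\|\x\|_0\le K .
\end{equation}
Their prototype, iterative hard thresholding (IHT)~\cite{BD}, alternates a gradient step with a truncation. It converges linearly if $\A$ has the restricted isometry property (RIP) with a small constant.

When the restricted condition number $\kappa$ is large, known methods give up either sparsity or speed. IHT takes $\OO(\kappa\ln(1/\epsilon))$ iterations if it keeps $\OO(\kappa^2K)$ entries~\cite{JTK}. Shrinkage or regularization lowers the number of entries to $\OO(\kappa K)$~\cite{LB,AS}. The accelerated homotopy method of~\cite{LX} takes $\OO(\sqrt\kappa\ln\kappa\ln(1/\epsilon))$ iterations, again with order $\kappa K$ entries. The block Frank--Wolfe method~\cite{AHHL} uses updates of rank or sparsity $K$, but takes $\OO(\kappa\ln(1/\epsilon))$ iterations on strongly convex problems.

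Momentum is the natural way to seek both, and it has been added to IHT in several forms~\cite{Cev,KK,SZZM}, including the MIHT algorithm of Jin and Xie. Building on MIHT, Mukhopadhyay and Mukherjee~\cite{MM} divide a run into a \emph{wandering phase}, in which the support changes, and a \emph{lock-in phase}, in which it is correct. Their algorithm CosMIHT retunes its parameters when consecutive supports match, aiming at the heavy-ball rate after lock-in. Their wandering phase analysis gives no acceleration. It also requires $\delta_{3K}<0.237$, so that $\kappa$ is below $2$ and there is little to accelerate.

This leaves the main question open: \emph{how much of the accelerated rate must be lost because the support is unknown?} A guarantee after lock-in does not answer it. If the entries of $\xs$ are spread over many magnitudes, then wandering lasts for the entire run.

We show that the loss is additive and of order exactly $\kappa$. Our algorithm \algo\ works in stages, each of which halves an error bound. During a stage it protects the current support estimate from truncation, and lets $k$ further indices compete for a place. Truncation then costs an amount governed by the $\ell_1$ mass of $\xs$ outside the protected set. A single stage can last order $\kappa$ iterations. The key fact, a consequence of Hardy's inequality, is that the delays of \emph{all} stages together obey the same bound.

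The contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Global acceleration with sparse iterates.} With $(K+k)$-sparse iterates, the error bound of \algo\ halves every $\OO(\sqrt\kappa)$ iterations, after a total delay of $\OO(\kappa K/k)$ (Theorem~\ref{thm:main}). The hypothesis is the standard one for stability of Basis Pursuit.
\item \textbf{Lock-in time.} For $k=K$, the support is identified within $\OO(\kappa+\sqrt\kappa\ln(\norm{\xs}/x^\star_{\min}))$ iterations (Theorem~\ref{thm:lock}).
\item \textbf{Matching lower bounds.} Neither term can be improved, even with randomization and exact least squares steps (Theorem~\ref{thm:lower}). This determines the tradeoff between sparsity and iteration count (Corollary~\ref{cor:theta}).
\item \textbf{Low-rank recovery.} A rank-$K$ matrix is recovered with $\OO(\kappa+\sqrt\kappa\ln(1/\epsilon))$ rank-$K$ singular value decompositions (Theorem~\ref{thm:matrix}).
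\end{enumerate}

Several ingredients are borrowed. The inner loop is Nesterov's method~\cite{Nes} in the form given in~\cite{Tseng}, with inexact steps handled as in conditional gradient sliding~\cite{LZ}. The decreasing $\ell_1$ weight comes from~\cite{XZ,LX}. Shrinking the retained entries goes back to~\cite{LB}, and favoring a support estimate to~\cite{VL}. Iteration counts that do not depend on the dynamic range are known for pursuit methods with exact least squares steps~\cite{Zhang,BFH}. Accelerated Frank--Wolfe methods with sparse oracles are analyzed in~\cite{Garber} under complementarity conditions, which we do not need. What is new is the summation of the truncation costs over all scales, and the exact complexity that follows from it.

Our guarantees concern the recovery error for least squares. The works~\cite{JTK,LB,AS} compete in objective value with every $K$-sparse vector, for general objectives. The condition number barrier of~\cite{LMW} concerns that other task.

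\subsection{Paper Organization}
Section~\ref{sec:prelim} states the assumption and Section~\ref{sec:algo} describes \algo. Section~\ref{sec:theory} gives the upper bounds, the lower bounds and the operation counts. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notation}
The vector $\x_S$ agrees with $\x$ on $S$ and vanishes elsewhere. We write $\mathcal H_K(\z)$ for a best $K$-term approximation of $\z$, and $\sigma_K(\z)=\one{\z-\mathcal H_K(\z)}$. Soft thresholding is $\mathcal S_\alpha(\p)_i=\operatorname{sign}(p_i)(|p_i|-\alpha)_+$. The support of $\xs$ is $S^\star$, its smallest nonzero magnitude is $x^\star_{\min}$, and its \emph{dynamic range} is $\norm{\xs}/x^\star_{\min}$. We fix an integer $k\ge1$ and assume $\y\ne\bm0$.

\begin{assumption}\label{ass}
There are $L,\tau>0$ and $\rho\in[0,1)$ such that $\norm{\A\h}^2\le L\norm{\h}^2$ for all $(K+2k)$-sparse $\h$, and
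\begin{equation}\label{eq:nsp}
\norm{\h_U}\le\frac{\rho}{\sqrt K}\one{\h_{U^c}}+\tau\norm{\A\h}
\end{equation}
for all $\h\in\R^N$ and $|U|\le K$. We put
\[
\kappa=L\tau^2,\qquad C=\frac{1+\rho}{1-\rho}.
\]
\end{assumption}

Inequality~\eqref{eq:nsp} is the $\ell_2$-robust null space property~\cite[Def.~4.21]{FR}. Applying it to a $1$-sparse vector gives $\kappa\ge1$. Unless $C$ is displayed, $\OO(\cdot)$ treats it as a constant. The property holds in each of the following cases.
\begin{itemize}
\item If $l\I\preceq\A^\top\A\preceq L\I$, it holds with $\rho=0$ and $\kappa=L/l$.
\item It holds if $\delta_{2K}<4/\sqrt{41}$~\cite[Thm.~6.13]{FR}. This includes the setting of~\cite{MM}.
\item Let $\delta<1$ be arbitrary, $\kappa=\frac{1+\delta}{1-\delta}$, $b=\lceil4\kappa K\rceil$ and $2k\le b$. If $\delta_{K+b}\le\delta$, the usual splitting of $\h_{U^c}$ into sorted blocks of size $b$ gives
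\[
\sqrt{1-\delta}\,\norm{\h_U}\le\norm{\A\h}+\sqrt{(1+\delta)/b}\,\one{\h_{U^c}} .
\]
So Assumption~\ref{ass} holds with this $\kappa$ and $\rho=1/2$.
\end{itemize}

We use~\eqref{eq:nsp} through the following variant of a standard estimate~\cite[Ch.~4]{FR}, proved in Appendix~\ref{app:nsp}.

\begin{lemma}\label{lem:nsp}
For $\z\in\R^N$ let $\h=\z-\xs$ and $\Delta=\min\{\one{\z}-\one{\xs},\,\sigma_K(\z)\}$. Then
\[
\max\{\one{\h},\sqrt K\norm{\h}\}\le C\big(\Delta+2\tau\sqrt K\norm{\A\h}\big).
\]
\end{lemma}

\section{Proposed Algorithm}\label{sec:algo}

Given a set $S$ of $K$ indices and $\alpha\ge0$, the \emph{anchored thresholding} $\x=\mathcal T_{S,\alpha}(\p)$ is computed as follows. Put $\p'=\mathcal S_\alpha(\p)$. Let $D$ index the $k$ largest magnitudes of $\p'$ outside $S$, with $D=S^c$ if $|S^c|<k$. Let $\theta\ge0$ be the unique solution of
\begin{equation}\label{eq:theta}
k\theta=\sum_{i\in D}(|p'_i|-\theta)_+ .
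\end{equation}
Then
\[
\x=\p'_S+\mathcal S_\theta(\p'_D).
\]
This vector is $(K+k)$-sparse. Progress is measured by the computable quantity
\begin{equation}
\Phi(\z)=\sigma_K(\z)/\sqrt K+2\tau\norm{\y-\A\z}.
\end{equation}

\begin{algorithm}[t]
\caption{\algo: Support Anchored Momentum Iterative Thresholding}\label{alg}
\begin{algorithmic}[1]
\Require $\y,\A$, sparsity $K$, number of candidates $k$, constants $L,\tau,C$
\State $\z\gets\bm0$, $\varphi_0\gets\Phi(\bm0)=2\tau\norm{\y}$
\For{$j=1,2,\dots$}
\State $S_j\gets$ indices of the $K$ largest magnitudes of $\z$
\State $\widehat\x\gets\z_{S_j}$ \Comment{current estimate}
\State $\varphi_j\gets\varphi_{j-1}/2$, $\lambda_j\gets\varphi_j/(32C\tau^2\sqrt K)$
\State $\x^0,\z^0\gets\widehat\x$;\quad $\bm g^0,\bm v^0\gets\nabla f(\widehat\x)$;\quad $t\gets0$
\Repeat
\State $t\gets t+1$, $\mu_t\gets\frac{t}{2L}$, $\beta_t\gets\frac{t-1}{t+1}$
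\State $\p^t\gets\x^{t-1}-\mu_t\big(\beta_t\bm v^{t-1}+(1-\beta_t)\bm g^{t-1}\big)$
\State $\x^t\gets\mathcal T_{S_j,\mu_t\lambda_j}(\p^t)$, $\bm g^t\gets\nabla f(\x^t)$
\State $\bm v^t\gets\beta_t\bm v^{t-1}+(1-\beta_t)\bm g^t$
\State $\z^t\gets\beta_t\z^{t-1}+(1-\beta_t)\x^t$
\Until{$\Phi(\z^t)\le\varphi_j$}
\State $\z\gets\z^t$
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, a \emph{stage} is one pass of the outer loop and an \emph{iteration} is one pass of the inner loop. As in MIHT, gradients are evaluated only at the sparse points $\x^t$ and accumulated in a dense momentum vector $\bm v^t$. The average $\z^t$ need not be sparse, but it is never multiplied by $\A$. Indeed, $\nabla f$ is affine, so $\bm v^t=\nabla f(\z^t)$ and
\[
\norm{\y-\A\z^t}^2=\norm{\y}^2+\ip{\z^t}{\bm v^t-\A^\top\y}.
\]
The algorithm needs no knowledge of the noise level or of the magnitudes in $\xs$. We write $\widehat\x^{(n)}$ for its current estimate after $n$ iterations in total.

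\section{Theoretical Results}\label{sec:theory}

\subsection{Convergence analysis of \algo}
Assumption~\ref{ass} is in force throughout this subsection.

\subsubsection{Wandering phase analysis}
We first bound the progress within one stage.

\begin{proposition}\label{prop:stage}
In stage $j$, let $F(\x)=f(\x)+\lambda_j\one{\x}$,
\[
r_j=\norm{\x^0-\xs},\qquad R_j=\one{\xs_{S_j^c}},
\]
and let $\theta_i$ be the threshold~\eqref{eq:theta} used in iteration $i$. For every iteration $t$ of the stage,
\begin{equation}\label{eq:energy}
\frac{t(t+1)}{4L}\big(F(\z^t)-F(\xs)\big)\le\frac{r_j^2}2+\sum_{i=1}^t(2R_j\theta_i-k\theta_i^2).
\end{equation}
Consequently,
\begin{equation}\label{eq:rate}
F(\z^t)-F(\xs)\le\frac{2Lr_j^2}{t^2}+\frac{4LR_j^2}{kt}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:stage}.
\end{proof}

The first term in~\eqref{eq:rate} is the accelerated rate. The second is the price of truncation, and it involves only the part of $\xs$ that $S_j$ misses. Next we show that passing the stopping test certifies accuracy, and that a small objective gap is enough to pass it.

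\begin{proposition}\label{prop:test}
(a) Every $\z$ satisfies
\[
\norm{\mathcal H_K(\z)-\xs}\le2C\big(\Phi(\z)+2\tau\norm{\e}\big).
\]
(b) Suppose that $\varphi_j\ge16C\tau\norm{\e}$, and let $F$ be as in Proposition~\ref{prop:stage}. If $F(\z)-F(\xs)\le\varphi_j^2/(64C^2\tau^2)$, then $\Phi(\z)\le\varphi_j$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

The obvious bound $R_j^2\le Kr_j^2$ would charge $\kappa K/k$ iterations to every stage. For $k=K$ this is the unaccelerated rate. The next lemma shows that one signal cannot make this bound tight at many scales.

\begin{lemma}[Summation over scales]\label{lem:hardy}
Let $a_1,\dots,a_m>0$ with $m\le K$, and let $b_j=2^{-j}b_0>0$. For each $j$ in a set $\mathcal J$ of integers, let the weights $w_{ji}\in[0,1]$ satisfy $\sum_iw_{ji}a_i^2\le b_j^2$. Then
\[
\sum_{j\in\mathcal J}\frac1{b_j^2}\Big(\sum_iw_{ji}a_i\Big)^2\le\frac{16K}3 .
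\]
\end{lemma}
\begin{proof}
Order the numbers so that $a_1\le\dots\le a_m$. Starting at $0$, lay out consecutive intervals $I_1,\dots,I_m$ of lengths $a_1^2,\dots,a_m^2$. Let $g=1/a_i$ on $I_i$, and $g=0$ to the right of $I_m$. Then $g$ is nonincreasing and $\int_0^\infty g^2=m$. Put $G(u)=\int_0^ug$.

Let $w_j$ be the function equal to $w_{ji}$ on $I_i$ and to $0$ elsewhere. It takes values in $[0,1]$ and has integral at most $b_j^2$. Since $g$ is nonincreasing,
\[
\sum_iw_{ji}a_i=\int_0^\infty w_jg\le G(b_j^2).
\]
Since $G$ is nondecreasing,
\[
\frac{G(b_j^2)^2}{b_j^2}\le\frac43\int_{b_j^2}^{4b_j^2}\frac{G(u)^2}{u^2}\,du .
\]
The intervals $(b_j^2,4b_j^2)$ are disjoint. Sum over $j$ and apply Hardy's inequality $\int_0^\infty(G(u)/u)^2du\le4\int_0^\infty g^2$~\cite[Thm.~327]{HLP}.
\end{proof}

We can now prove the main upper bound. Its numerical constants are not optimized.

\begin{theorem}\label{thm:main}
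Let
\[
T_{\rm acc}=\lceil81C^2\sqrt\kappa\,\rceil,\qquad
T_{\rm search}=\lceil7\cdot10^4\,C^4\kappa K/k\rceil .
\]
For every $K$-sparse $\xs$, every $\e$, every integer $J\ge0$ and every $n\ge T_{\rm search}+J\,T_{\rm acc}$,
\begin{equation}\label{eq:main}
\norm{\widehat\x^{(n)}-\xs}\le4C\sqrt\kappa\,2^{-J}\norm{\xs}+72C^2\tau\norm{\e}.
\end{equation}
In particular, for $k=K$ and $\e=\bm0$, relative error $\epsilon$ is reached in $\OO(\kappa+\sqrt\kappa\ln(1/\epsilon))$ iterations.
\end{theorem}
\begin{proof}
Call a stage $j\ge1$ \emph{regular} if $\varphi_j\ge16C\tau\norm{\e}$. The regular stages are $1,\dots,J^\star$, where $0\le J^\star\le\infty$.

Stage $j$ starts from a vector $\z$ with $\Phi(\z)\le\varphi_{j-1}=2\varphi_j$. If the stage is regular, Proposition~\ref{prop:test}(a) gives
\[
r_j\le2C(2\varphi_j+\varphi_j/8)\le b_j:=5C\varphi_j .
\]
Put $K_j=R_j^2/b_j^2$. Each term of~\eqref{eq:rate} is at most $\varphi_j^2/(128C^2\tau^2)$ as soon as
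\[
t\ge80C^2\sqrt\kappa\quad\text{and}\quad t\ge12800\,C^4\kappa K_j/k .
\]
By Proposition~\ref{prop:test}(b), the stage therefore ends after at most
\begin{equation}\label{eq:length}
T_{\rm acc}+12800\,C^4\kappa K_j/k
\end{equation}
iterations.

The point $\x^0$ vanishes outside $S_j$, so $\norm{\xs_{S_j^c}}\le r_j\le b_j$. Apply Lemma~\ref{lem:hardy} to the nonzero magnitudes of $\xs$, with $w_{ji}=1$ for $i\notin S_j$ and $w_{ji}=0$ otherwise. It gives
\[
\sum_{j\le J^\star}K_j\le16K/3 .
\]
Hence the second terms in~\eqref{eq:length} sum to at most $T_{\rm search}$.

After $n$ iterations, the number $j$ of completed stages is thus at least $\min\{J,J^\star\}$. It follows that $\varphi_j\le\varphi_J+32C\tau\norm{\e}$. Moreover,
\[
\varphi_J=2^{1-J}\tau\norm{\y}\le2^{1-J}\sqrt\kappa\norm{\xs}+2\tau\norm{\e}.
\]
Proposition~\ref{prop:test}(a) applies to the output of every stage, regular or not, and yields~\eqref{eq:main}. The last assertion follows because $\sqrt\kappa\ln\kappa=\OO(\kappa)$.
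\end{proof}

\begin{remark}[Unknown $\tau$]
Fix $J$ with $2^{-J}\norm{\y}\ge8C\norm{\e}$. Run \algo\ with the guesses $\hat\tau=2^i/\sqrt L$, $i=0,1,\dots$, each for its own budget $T_{\rm search}+JT_{\rm acc}$. Stop at the first run that completes $J$ stages. A guess $\hat\tau<\tau$ only makes the stopping test stricter, as one sees by dividing the test by $\hat\tau$. The first guess $\hat\tau\ge\tau$ succeeds. The budgets grow geometrically, so the error bound and the total cost change only by constant factors.
\end{remark}

\subsubsection{Lock-in time analysis}
Let $T_{\text{lock-in}}$ be the least $n_0$ such that the support of $\widehat\x^{(n)}$ contains $S^\star$ for all $n\ge n_0$. If $|S^\star|=K$, containment means equality.

\begin{theorem}\label{thm:lock}
If $x^\star_{\min}\ge150C^2\tau\norm{\e}$, then
\[
T_{\text{\rm lock-in}}\le T_{\rm search}+T_{\rm acc}\left\lceil\log_2\frac{8C\sqrt\kappa\,\norm{\xs}}{x^\star_{\min}}\right\rceil .
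\]
\end{theorem}
\begin{proof}
From this time on, the right side of~\eqref{eq:main} is at most $(1/2+72/150)x^\star_{\min}<x^\star_{\min}$. An estimate that misses an index of $S^\star$ has error at least $x^\star_{\min}$.
\end{proof}

\subsubsection{Lock-in phase analysis}
Suppose that $|S^\star|=K$. The support matching rule of~\cite{MM} can be used to pass from $\kappa$ to the condition number $\kappa_\star\le\kappa$ of $\A_{S^\star}^\top\A_{S^\star}$. Alongside each iteration, perform one conjugate gradient step for the least squares problem on $S_j$, restarting only when $S_j\ne S_{j-1}$. This adds one product with a $K$-sparse vector per iteration. Under Theorem~\ref{thm:lock} there is no restart after $T_{\text{lock-in}}$. From then on, by the classical conjugate gradient bound, this second sequence converges to the least squares estimate on $S^\star$ at the rate $(\sqrt{\kappa_\star}-1)/(\sqrt{\kappa_\star}+1)$.

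\subsection{Optimality of the lock-in time}

An \emph{$s$-column method} is given $K$, $\norm{\y}$, $\A^\top\y$ and the constants of Assumption~\ref{ass}. In each iteration it chooses at most $s$ indices and receives the corresponding columns of $\A^\top\A$. It may use randomness and unlimited memory and computation. At the end it outputs $K$ indices, and it \emph{succeeds} if they contain $S^\star$.

The columns indexed by a set determine the gradient at every point supported on that set. They also determine the least squares solution and the spectrum on that set. Hence IHT, MIHT, CosMIHT, heavy-ball hard thresholding, hard thresholding pursuit, CoSaMP and subspace pursuit are all $\OO(K)$-column methods. So is \algo\ with $k=K$.

\begin{theorem}\label{thm:lower}
Let $s\ge K\ge2$, $\kappa\ge100$ and $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. There are distributions of noiseless instances, with $\I\preceq\A^\top\A\preceq\kappa\I$ and with columns of equal norm, that have the following properties.
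\begin{enumerate}[label=(\alph*)]
\item In the first, all nonzero entries of $\xs$ equal $1$. If $sT+K\le\kappa K/100$, every $s$-column method with $T$ iterations succeeds with probability at most $0.34^{\lfloor K/2\rfloor}$.
\item The second is defined for any $2\le m\le K$ and $N>m$, and has dynamic range at most $\kappa^{3/4}q^{1-m}$. Every $s$-column method with $T\le m-2$ iterations succeeds with probability at most $sm^2/(N-m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. Part (b) hides the classical tridiagonal instance~\cite{Nes} at random positions.
\end{proof}

Consider the noiseless instances, of all dimensions, that have dynamic range at most $\Lambda$ and satisfy Assumption~\ref{ass} with $k=s$, $\rho\le1/2$ and a given $\kappa$. Let $T^\star$ be the least number of iterations with which an $s$-column method succeeds on each of them with probability at least $1/2$.

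\begin{corollary}\label{cor:theta}
For $\Lambda\ge\kappa\ge200$, $s\ge K$ and $\sqrt\kappa\ln\Lambda\le K\le\Lambda^2$,
\[
T^\star=\Theta\Big(\frac{\kappa K}{s}+\sqrt\kappa\,\ln\Lambda\Big),
\]
with absolute constants, and \algo\ attains this order.
\end{corollary}
\begin{proof}
With $k=s$, \algo\ needs at most two requests per iteration and one more per stage. Theorem~\ref{thm:lock} then gives the upper bound.

The signals in Theorem~\ref{thm:lower}(a) have dynamic range at most $\sqrt K\le\Lambda$, so $T^\star\ge\kappa K/(200s)$. In part (b), take $N$ large and
\[
m=1+\Big\lfloor\frac{\ln\Lambda}{4\ln(1/q)}\Big\rfloor .
\]
The dynamic range is at most $\kappa^{3/4}\Lambda^{1/4}\le\Lambda$. Since $2/\sqrt\kappa\le\ln(1/q)\le2/(\sqrt\kappa-1)$, we have $2\le m\le K$ and $T^\star\ge m-1=\Omega(\sqrt\kappa\ln\Lambda)$.
\end{proof}

The condition $K\le\Lambda^2$ holds for any signal with $K$ nonzero entries. The condition $K\ge\sqrt\kappa\ln\Lambda$ is the usual requirement in first-order lower bounds that the dimension exceed the number of iterations. A $K$-sparse estimate with relative error below $1/\Lambda$ reveals the support, so the lower bound also applies to recovery with accuracy $\epsilon=1/(2\Lambda)$.

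Two consequences follow. No tuning of a momentum method with $\OO(K)$-sparse iterates can lock in within $o(\kappa)$ iterations on all instances, even for signals with equal nonzero entries. On the other hand, this cost has to be paid only once.

\subsection{Computational Complexity Analysis}

One iteration of \algo\ consists of
\begin{enumerate}
\item vector updates and two selections, costing $\OO(N)$;
\item solving~\eqref{eq:theta} by sorting, costing $\OO(k\ln(2k))$;
\item one gradient at a $(K+k)$-sparse point.
\end{enumerate}
If $\A^\top\A$ is stored, as is common when many signals share one matrix, the gradient costs $\OO((K+k)N)$. Given $\A^\top\y$, the total for $k=K$ is then
\[
\OO\big(NK(\kappa+\sqrt\kappa\ln(1/\epsilon))\big).
\]
In the same accounting, the bounds of~\cite{AHHL}, \cite{LX} and~\cite{AS} are $NK\ln(1/\epsilon)$ times $\kappa$, $\kappa^{3/2}\ln\kappa$ and $\kappa^2$, respectively. If only a dense $\A$ is stored, every gradient costs $\OO(MN)$. One should then take $k$ of order $\sqrt\kappa K$, which gives $\OO(MN\sqrt\kappa\ln(\kappa/\epsilon))$.

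In low-rank recovery the thresholding step is itself expensive, and its cost grows with the rank. The same argument applies there. For a matrix $\bm H$, let $\sigma_{3K}(\bm H)$ be the sum of its singular values after the largest $3K$.

\begin{theorem}\label{thm:matrix}
Let $\y=\mathcal A(\X^\star)$, where $\mathcal A$ is linear and $\X^\star$ has rank at most $K$. Suppose that $\norm{\mathcal A(\bm H)}^2\le L\|\bm H\|_F^2$ whenever $\bm H$ has rank at most $4K$, and that every $\bm H$ satisfies
\begin{equation}\label{eq:rank}
\|\bm H\|_F\le\frac{\sigma_{3K}(\bm H)}{44\sqrt K}+\tau\norm{\mathcal A(\bm H)} .
\end{equation}
Put $\kappa=L\tau^2$. A variant of \algo\ that uses only $K$ and $L$ reaches relative Frobenius error $\epsilon$ with $\OO(\kappa+\sqrt\kappa\ln(1/\epsilon))$ gradients and as many rank-$K$ singular value decompositions.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:matrix}.
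\end{proof}

By the block argument of Section~\ref{sec:prelim}, the hypothesis follows from rank-restricted isometry of order $\OO(\kappa K)$ with any constant $\delta<1$, where $\kappa=\frac{1+\delta}{1-\delta}$.

These results have some limits. \algo\ shrinks the entries it keeps, and we do not know whether some tuning of MIHT itself attains Corollary~\ref{cor:theta}. The lower bounds do not cover methods that apply $\A$ to arbitrary dense vectors or $\A^\top$ to arbitrary vectors, and we claim none for matrices. We report no numerical experiments.

\appendices

\section{Proof of Lemma~\ref{lem:nsp}}\label{app:nsp}
Let $W$ index the $K$ largest magnitudes of $\h$. We first show that
\[
\one{\h_{W^c}}-\one{\h_W}\le\Delta .
\]
The left side does not decrease when $W$ is replaced by $S^\star$. It is then at most $\one{\z}-\one{\xs}$ by the triangle inequality. Also, the $K$ largest magnitudes outside $W$ sum to at most $\one{\h_W}$. So the left side is at most $\sigma_{2K}(\h)\le\sigma_K(\z)$.

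Put $a=\sqrt K\norm{\h_W}$, $b=\one{\h_{W^c}}$ and $c=\tau\sqrt K\norm{\A\h}$. We have just shown that $b\le a+\Delta$, and~\eqref{eq:nsp} says that $a\le\rho b+c$. Therefore $b\le(\Delta+c)/(1-\rho)$ and
\[
a+b\le(1+\rho)b+c\le C(\Delta+2c).
\]
Finally, $\one{\h}\le a+b$. Since $K\|\h_{W^c}\|_\infty\le a$, we also have $K\norm{\h}^2\le a^2+ab\le(a+b)^2$.

\section{Proof of Proposition~\ref{prop:stage}}\label{app:stage}
\textbf{The thresholding step.} We claim that $\x=\mathcal T_{S,\alpha}(\p)$ satisfies
\begin{multline}\label{eq:prox}
\ip{\p-\x}{\xs-\x}\le\alpha(\one{\xs}-\one{\x})\\+2\theta\one{\xs_{S^c}}-k\theta^2 .
\end{multline}
The entries of $\p-\p'$ have magnitude at most $\alpha$, and they equal $\alpha\operatorname{sign}(x_i)$ wherever $x_i\ne0$. Hence
\[
\ip{\p-\p'}{\xs-\x}\le\alpha(\one{\xs}-\one{\x}).
\]
Now let $\bm d=\p'-\x$, which vanishes on $S$. By~\eqref{eq:theta} we have $\one{\x_D}=k\theta$, so $\ip{\bm d}{\x}=k\theta^2$. For $i\in D$ we have $|d_i|\le\theta$. If $i\notin S\cup D$, then $|D|=k$ and
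\[
|d_i|=|p'_i|\le\min_{l\in D}|p'_l|\le\theta+\min_{l\in D}|x_l|\le2\theta .
\]
Thus $\ip{\bm d}{\xs-\x}\le2\theta\one{\xs_{S^c}}-k\theta^2$. Adding the two estimates proves~\eqref{eq:prox}.

\textbf{The momentum step.} Let $B_t=t(t+1)/(4L)$. Then
\[
B_t\beta_t=B_{t-1},\quad B_t(1-\beta_t)=\mu_t,\quad LB_t(1-\beta_t)^2\le1 .
\]
Put $\bm u=\beta_t\z^{t-1}+(1-\beta_t)\x^{t-1}$. Since $\nabla f$ is affine, $\p^t=\x^{t-1}-\mu_t\nabla f(\bm u)$. Let $\ell(\x)=f(\bm u)+\ip{\nabla f(\bm u)}{\x-\bm u}$, so that $\ell\le f$.

The vector $\z^t-\bm u=(1-\beta_t)(\x^t-\x^{t-1})$ is $(K+2k)$-sparse. Therefore
\begin{align*}
B_tf(\z^t)&=B_t\ell(\z^t)+\tfrac12B_t\norm{\A(\z^t-\bm u)}^2\\
&\le B_{t-1}\ell(\z^{t-1})+\mu_t\ell(\x^t)+\tfrac12\norm{\x^t-\x^{t-1}}^2 .
\end{align*}
Use $\ell\le f$ at $\z^{t-1}$ and at $\xs$, together with the convexity of the $\ell_1$ norm. This gives
\begin{multline}\label{eq:step}
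B_tF(\z^t)\le B_{t-1}F(\z^{t-1})+\mu_t\big(f(\xs)+\lambda_j\one{\x^t}\big)\\
+\mu_t\ip{\nabla f(\bm u)}{\x^t-\xs}+\tfrac12\norm{\x^t-\x^{t-1}}^2 .
\end{multline}
We have $\mu_t\nabla f(\bm u)=(\x^{t-1}-\x^t)-(\p^t-\x^t)$. So the second line of~\eqref{eq:step} equals
\[
\tfrac12\norm{\x^{t-1}-\xs}^2-\tfrac12\norm{\x^t-\xs}^2+\ip{\p^t-\x^t}{\xs-\x^t}.
\]
Define
\[
E_t=B_t\big(F(\z^t)-F(\xs)\big)+\tfrac12\norm{\x^t-\xs}^2 .
\]
Applying~\eqref{eq:prox} with $\alpha=\mu_t\lambda_j$ yields $E_t\le E_{t-1}+2R_j\theta_t-k\theta_t^2$. Since $E_0=r_j^2/2$, summation gives~\eqref{eq:energy}. Inequality~\eqref{eq:rate} follows from $2R_j\theta-k\theta^2\le R_j^2/k$.

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}
Let $\h=\z-\xs$, $a=\tau\norm{\y-\A\z}$ and $\nu=\tau\norm{\e}$. Then $\tau\norm{\A\h}\le a+\nu$.

(a) Since $\xs$ is $K$-sparse, $\norm{\mathcal H_K(\z)-\z}\le\norm{\h}$. Hence $\norm{\mathcal H_K(\z)-\xs}\le2\norm{\h}$. Lemma~\ref{lem:nsp} with $\Delta\le\sigma_K(\z)$ gives $\norm{\h}\le C(\Phi(\z)+2\nu)$.

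(b) Put $\eta=\varphi_j/C$, so that $\nu\le\eta/16$ and $\lambda_j\sqrt K=\eta/(32\tau^2)$. The hypothesis on $F(\z)$ rearranges to
\[
\frac{\one{\z}-\one{\xs}}{\sqrt K}\le\frac\eta2+\frac{16(\nu^2-a^2)}\eta .
\]
We have $\sigma_K(\z)\le\one{\h}$ and $C\ge1$. Lemma~\ref{lem:nsp} with $\Delta\le\one{\z}-\one{\xs}$ therefore gives
\begin{align*}
\frac{\Phi(\z)}C&\le\frac\eta2+\frac{16\nu^2}\eta+2\nu+\Big(4a-\frac{16a^2}\eta\Big)\\
&\le\Big(\frac12+\frac1{16}+\frac18+\frac14\Big)\eta<\eta .
\end{align*}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We specify $\Q=\A^\top\A$ and $\xs$, and take $\A=\Q^{1/2}$ and $\y=\A\xs$. After conditioning on its random choices, we may assume that the method is deterministic. In this appendix $\e_i$ denotes a coordinate vector.

\textbf{Part (a).} Let $G=\lfloor K/2\rfloor\ge K/3$ and $p=\lfloor\kappa/4\rfloor\ge0.24\kappa$. There are $G$ blocks, each consisting of $p$ disjoint pairs of coordinates. In each block, independently, one pair $\{a,b\}$ is marked uniformly at random. The matrix $\Q$ is block diagonal. On a block with marked pair $\{a,b\}$, the signal is $\e_a+\e_b$ and the matrix is
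\[
\bm1\bm1^\top+2p\,(\I-\e_a\e_b^\top-\e_b\e_a^\top).
\]

All diagonal entries equal $1+2p$. The vector $\e_a-\e_b$ has eigenvalue $4p$. Vectors that vanish on $\{a,b\}$ and have zero sum have eigenvalue $2p$. The remaining plane is spanned by the normalized indicators of $\{a,b\}$ and of its complement. In that basis the matrix is
\[
\begin{bmatrix}2&2\sqrt{p-1}\\2\sqrt{p-1}&4p-2\end{bmatrix}.
\]
Its trace and determinant both equal $4p$, so its eigenvalues lie in $[1,4p]$. Hence $\I\preceq\Q\preceq\kappa\I$.

The initial data $\A^\top\y=\Q\xs=2\cdot\bm1$ and $\norm{\y}^2=4G$ do not depend on the marking. A column of $\Q$ depends only on whether its index belongs to a marked pair. The method is therefore a decision tree with questions of the form ``is this pair marked?'' Append the questions for the pairs that meet its output, and delete repeated questions. Every path then has at most
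\[
P=sT+K\le\kappa K/100\le Gp/8
\]
questions.

On a successful path exactly $G$ answers are positive. Their positions determine the path, and hence the marking. So the method succeeds for at most $\binom PG$ of the $p^G$ markings, and
\[
\binom PG p^{-G}\le\Big(\frac{eP}{Gp}\Big)^G\le(e/8)^G\le0.34^G .
\]

\textbf{Part (b).} Let $\pi_1,\dots,\pi_m$ be distinct indices drawn uniformly from $\{1,\dots,N\}$. Put $\omega=\ln(1/q)$, so that $\cosh\omega=\frac{\kappa+1}{\kappa-1}$. Define
\begin{align*}
\Q&=\frac{\kappa+1}2\I-\frac{\kappa-1}4\sum_{i=1}^{m-1}\big(\e_{\pi_i}\e_{\pi_{i+1}}^\top+\e_{\pi_{i+1}}\e_{\pi_i}^\top\big),\\
\xs&=\sum_{i=1}^m\sinh\big((m+1-i)\omega\big)\,\e_{\pi_i}.
\end{align*}
The diagonal of $\Q$ is constant, and Gershgorin's theorem gives $\I\preceq\Q\preceq\kappa\I$. We have $x^\star_{\pi_i}/x^\star_{\min}\le q^{i-m}/(1-q^2)$ and $1-q^2\ge\kappa^{-1/2}$. The dynamic range is thus at most
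\[
q^{1-m}(1-q^2)^{-3/2}\le\kappa^{3/4}q^{1-m}.
\]
The identity $\sinh(u+\omega)+\sinh(u-\omega)=2\cosh\omega\sinh u$ shows that $\Q\xs$ is a fixed multiple of $\e_{\pi_1}$. So the initial data depend only on $\pi_1$.

Consider a simulated run in which request $i$ is answered from the matrix obtained by keeping only the first $i$ terms of the sum defining $\Q$. Regard the output as request $T+1$. By induction, request $i$ of this run depends only on $\pi_1,\dots,\pi_i$. It contains at most $s$ indices, so it meets $\{\pi_{i+1},\dots,\pi_m\}$ with probability at most $sm/(N-m)$.

If this happens for no $i\le T+1$, then all simulated answers are correct and the true run coincides with the simulated one. In that case the output misses $\pi_m$, because $T+1<m$. A union bound completes the proof.

\section{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}
\textbf{The variant.} In Algorithm~\ref{alg} set $\lambda_j=0$, and end stage $j$ when
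\[
\norm{\y-\mathcal A(\bm Z^t)}\le\eta_j:=2^{-j}\norm{\y}.
\]
A stage starts at a best rank-$K$ approximation $\X^0$ of $\bm Z$. Let $\bm P_1,\bm P_2$ project onto the orthogonal complements of its column and row spaces, and put $\Pi(\X)=\bm P_1\X\bm P_2$. Note that $\X-\Pi(\X)$ always has rank at most $2K$.

To threshold a matrix $\bm W$, keep $\bm W-\Pi(\bm W)$ and add the $K$ leading singular components of $\Pi(\bm W)$. Their singular values are soft thresholded by the $\theta$ of~\eqref{eq:theta}, with $k=K$.

The discarded part $\bm D$ and the result $\X$ satisfy $\bm D=\Pi(\bm D)$, $\|\bm D\|_{2\to2}\le2\theta$ and $\ip{\bm D}{\X}=K\theta^2$, exactly as in Appendix~\ref{app:stage}. Also, $\X^t-\X^{t-1}$ has rank at most $4K$. Hence~\eqref{eq:energy} and~\eqref{eq:rate} hold with $F=f$, $r_j=\|\X^0-\X^\star\|_F$ and the nuclear norm $R_j=\|\Pi(\X^\star)\|_*$.

\textbf{The missed mass.} Let $\X^\star=\sum_ia_i\bm u_i\bm v_i^\top$ be a compact singular value decomposition, and put
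\[
w_{ji}=\tfrac12\big(\norm{\bm P_1\bm u_i}^2+\norm{\bm P_2\bm v_i}^2\big)\in[0,1].
\]
The triangle inequality gives $R_j\le\sum_iw_{ji}a_i$. Since $\bm P_1\X^0=\bm0$ and $\X^0\bm P_2=\bm0$,
\begin{equation}\label{eq:weights}
\sum_iw_{ji}a_i^2=\tfrac12\big(\|\bm P_1\X^\star\|_F^2+\|\X^\star\bm P_2\|_F^2\big)\le r_j^2 .
\end{equation}
In particular, $R_j\le\sqrt Kr_j$ by the Cauchy--Schwarz inequality.

\textbf{Contraction.} Every stage ends, by~\eqref{eq:rate} and $f(\X^\star)=0$. Let $t$ be the last iteration of stage $j$, and let $\bar\theta^2=\frac1t\sum_{i\le t}\theta_i^2$. The left side of~\eqref{eq:energy} is nonnegative, so $K\bar\theta^2\le r_j^2/2+2R_j\bar\theta$. Therefore
\[
K\bar\theta\le2R_j+r_j\sqrt{K/2}\le2.75\sqrt Kr_j .
\]
The matrix $\bm Z^t$ is the average of $\X^1,\dots,\X^t$ with weights $\frac{2i}{t(t+1)}\le\frac2t$, and $\|\Pi(\X^i)\|_*=K\theta_i$. Hence $\|\Pi(\bm Z^t)\|_*\le5.5\sqrt Kr_j$.

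The error $\bm Z^t-\X^\star$ differs from $\Pi(\bm Z^t)$ by a matrix of rank at most $3K$. So~\eqref{eq:rank} gives
\[
r_{j+1}\le2\|\bm Z^t-\X^\star\|_F\le r_j/4+2\tau\eta_j .
\]
Since $r_1=\|\X^\star\|_F\le\tau\norm{\y}$, induction yields $r_j\le b_j:=8\tau\eta_j$ for all $j$.

\textbf{Counting iterations.} By~\eqref{eq:rate}, stage $j$ lasts at most
\[
1+23\sqrt\kappa+\frac{1024\,\kappa}{K}\cdot\frac{R_j^2}{b_j^2}
\]
iterations. By~\eqref{eq:weights} and Lemma~\ref{lem:hardy}, the last terms sum to $\OO(\kappa)$ over all stages. Finally, $b_j\le8\sqrt\kappa\,2^{-j}\|\X^\star\|_F$, so $\lceil\log_2(8\sqrt\kappa/\epsilon)\rceil$ stages suffice. The total is $\OO(\kappa+\sqrt\kappa\ln(1/\epsilon))$.

\end{document}
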